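# CRITERIA OF UNIQUENESS FOR THE MONOTONE DIFFERENTIAL EQUATIONS OF PROBLEMS OF MAYER

Claude

*Autonomous unpublished manuscript*

In the existence theory of Graves¹ for the problem of Mayer, the quantity to be minimized depends on a curve $y=y(x)$ through functions $z_\sigma$ which satisfy equations $z'_\sigma=h_\sigma(x,y,y',z)$. Along a given curve these equations take the form

$$(1)\qquad z'_\sigma=h_\sigma(x,z),\qquad z_\sigma(a)=\zeta_\sigma\qquad(a\le x\le b;\ \sigma=1,\dots,s).$$

No Lipschitz condition is imposed. The $h_\sigma$ are required instead to be monotone in the variables $z$, and it is then not evident that the curve and the initial values determine $z$. Graves proves that they do for one equation with a decreasing right side. For increasing right sides he selects the least solution. For several decreasing equations he remarks, in the footnote to his Theorem 2, that uniqueness seems to be lost.

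We answer this question for every choice of the directions of monotonicity. Let the $h_\sigma$ be measurable in $x$, continuous in $z$, and dominated by an integrable function of $x$. Let it be prescribed, for each pair $\sigma,\rho$, whether $h_\sigma$ increases or decreases with $z_\rho$. Call the index $\sigma$ *damped* if $h_\sigma$ is to decrease with its own variable $z_\sigma$. The results are these.

(i) Whatever the directions, for almost every $\zeta$ the solution is unique on some interval $[a,a+\delta]$, where $\delta>0$ depends on $\zeta$.

(ii) All systems with the prescribed directions have a unique solution on the whole of $[a,b]$, for almost every $\zeta$, if and only if either no index is damped, or just one is damped and the variables can be reflected so that each $h_\sigma$ increases with every $z_\rho$, $\rho\ne\sigma$. In all other cases uniqueness can fail at every point of a cube.

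(iii) If every index is damped, as in the footnote, then almost every *terminal* value belongs to a solution which meets no other solution.

The criterion (ii) is proved in Part II, for equations arranged in triangular groups as they are by Graves. Its main ingredient is Theorem 2 of Part I. That theorem covers systems without a damped index, however the remaining directions are distributed, and it allows discontinuous right sides and sums of monotone terms.

The closest earlier result is due to Lions and Seeger.² They prove uniqueness for almost every initial value when all the $h_\sigma$ increase with all the $z_\rho$, by means of the order which such a system preserves. With mixed directions there is in general no such order. Our right sides are of bounded variation in $z$, but the theories of DiPerna and Lions, Ambrosio, and Bianchini and Bonicatto³ single out a distinguished family of solutions, and do not exclude other solutions with the same initial values. Moreover the divergence may here have a singular part. Uniqueness among all solutions, for almost every $\zeta$, was obtained by Caravenna and Crippa for fields of class $W^{1,p}$, $p>s$, with bounded divergence. Brué, Colombo and De Lellis extended it to gradients in $L^{s,1}$, and showed that it fails for $p<s$.⁴ A monotone function need not belong to any Sobolev class $W^{1,p}$.

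From these works we take the plan of comparing an arbitrary solution with one drawn from a family of bounded density. The use of Alberti's rank one theorem follows Ambrosio, and the treatment of the absolutely continuous part of the derivative follows Jabin. The covering in §1 resembles Yang's covering by skewed cylinders.⁵ The additional step is Lemma 5, which deals with the places where the divergence is singular.

> ¹ L. M. Graves, *The existence of an extremum in problems of Mayer*, Trans. Amer. Math. Soc., vol. 39 (1936), pp. 456–471.
>
> ² P.-L. Lions and B. Seeger, *Linear and nonlinear transport equations with coordinate-wise increasing velocity fields*, arXiv:2307.05819, Theorem 1.1.
>
> ³ R. J. DiPerna and P.-L. Lions, Invent. Math., vol. 98 (1989), pp. 511–547; L. Ambrosio, ibid., vol. 158 (2004), pp. 227–260; S. Bianchini and P. Bonicatto, ibid., vol. 220 (2020), pp. 255–393.
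>
> ⁴ L. Caravenna and G. Crippa, Comm. Partial Differential Equations, vol. 46 (2021), pp. 1488–1520; E. Brué, M. Colombo and C. De Lellis, *Positive solutions of transport equations and classical nonuniqueness of characteristic curves*, arXiv:2003.00539.
>
> ⁵ P.-E. Jabin, J. Differential Equations, vol. 249 (2010), pp. 1612–1621; J. Yang, *Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications*, arXiv:2008.05588.

## PART I. SYSTEMS WITH MONOTONE TERMS

**1. Uniqueness on a short interval.** We put $\|z\|=\max|z_\sigma|$, denote by $Q(z,r)$ the closed cube with center $z$ and half-side $r$, and write $|E|$ for Lebesgue outer measure. The words increasing and decreasing are used in the wide sense. In Part I the system is

$$(2)\qquad z'=h(x,z)=\sum_{j=1}^k f_j(x,z)\,v_j ,$$

and the following hypotheses are in force.

(I) The $v_j$ are constant vectors with $\|v_j\|\le1$. The scalar functions $f_j$ are Borel measurable for $a\le x\le b$ and all $z$, and $\sum_j\sup_z|f_j(x,z)|\le m(x)$, where $m$ is integrable.

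(II) For each $j$ there is a vector $\iota_j$, with components $\pm1$, such that $f_j$ is increasing in each of the variables $\iota_{j\rho}z_\rho$.

The monotone systems (1) correspond to taking the coordinate vectors for the $v_j$. We do not assume continuity. A *solution* is an absolutely continuous function $X$ on $[a,b]$ such that, for almost every $x$, $X'=\sum\xi_jv_j$ with each $\xi_j$ between the lower and upper limits of $f_j(x,\cdot)$ at $X(x)$. When the $f_j$ are continuous in $z$ this is the ordinary notion.

Fix a smooth function $\omega$, with $0\le\omega\le1$ and integral one, whose support is interior to $Q(0,1)$. Set

$$f_j^r(x,z)=\int f_j(x,z+rw)\,\omega(w)\,dw,\qquad h^r=\sum_j f_j^r\,v_j .$$

The following facts are standard.⁶ A solution passes through every point $(x,z)$. The solutions with initial values in a compact set form a compact set under uniform convergence. A uniform limit of solutions of $z'=h^r(x,z)$, as $r\to0$, is a solution of (2).

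By (II), the distribution $\iota_{j\rho}\,\partial f_j/\partial z_\rho$ is a non-negative measure for each $x$. Let $\mu_x$ be the sum of these measures over $j$ and $\rho$, and let $\mu=\mu_x\,dx$. Integration along the coordinate lines gives

$$(3)\qquad \mu_x(Q(z,R))\le 2s(2R)^{s-1}m(x).$$

The *tube* $T(X,r)$ is the set of points $(x,z)$ with $\|z-X(x)\|\le r$, where $x$ ranges over the interval under discussion.

**LEMMA 1.** *Every number between the lower and upper limits of $f_j(x,\cdot)$ at $z$ is a value of $f_j^r(x,\cdot)$ on $Q(z,r)$. Consequently two solutions $X,Y$ satisfy*

$$(4)\qquad \|Y'-X'\|\le 3r^{1-s}\mu_x(Q(X(x),3r))$$

*at almost every $x$ at which $\|Y-X\|\le r$.*

The number $f_j^r(x,z+r\iota_j)$ is a mean of values of $f_j$ at points $z^*$ with $\iota_{j\rho}(z^*_\rho-z_\rho)>0$ for all $\rho$. Each of these values is at least the upper limit at $z$. Likewise $f_j^r(x,z-r\iota_j)$ is at most the lower limit. The first assertion follows from the continuity of $f_j^r$.

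The coefficients $\xi_j$ of $X'$ and $Y'$ are therefore values of $f_j^r$ at two points of $Q(X,2r)$ which are at most $3r$ apart. On this cube $|\partial f_j^r/\partial z_\rho|$ is at most $r^{-s}$ times the mass of $|\partial f_j/\partial z_\rho|$ in $Q(X,3r)$. Summation over $j$ and $\rho$ gives (4).

**THEOREM 1.** *Assume* (I) *and* (II), *and let $K$ be a cube of half-side $R$. There is a set of outer measure at most*

$$CR^{s-1}\int_a^b m\,dx ,$$

*with $C$ depending only on $s$, such that from each $\zeta$ in $K$ outside this set there issues just one solution $X$, and every solution $Y$ satisfies*

$$\tfrac12\|Y(a)-\zeta\|\le\|Y(x)-X(x)\|\le\tfrac32\|Y(a)-\zeta\|\qquad(a\le x\le b).$$

*Hence, for almost every $\zeta$, all solutions issuing from $\zeta$ coincide on some interval $[a,a+\delta]$, $\delta>0$.*

Put $A=\int_a^b m\,dx$. We may suppose $4A<R$, since otherwise the whole cube has measure at most $2^{s+2}R^{s-1}A$. Call a number $r$, $0<r\le R$, *heavy* for the solution $X$ if

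$$\mu(T(X,6r))>(2r)^s/12 .$$

Let $Y$ be a solution, put $w=Y-X$, and suppose that $\|w(x_0)\|=r>0$, where $r$ is not heavy. Then

$$(5)\qquad \|w(x)-w(x_0)\|\le r/2\qquad(a\le x\le b).$$

For $r>R$ this holds because $2A\le r/2$. For $r\le R$, inequality (4) with $2r$ in place of $r$ shows that the variation of $w$ is at most $r/2$ on any interval on which $\|w\|\le2r$. Thus $\|w\|$ never reaches $2r$, and (5) follows.

If $X$ has no heavy number, (5) shows that $w$ vanishes everywhere or nowhere, and it gives the stated inequalities.

Consider now all the solutions issuing from $K$ which have a heavy number. For each choose a heavy $r_X$ greater than half the supremum of its heavy numbers. By Vitali's lemma we may select among the cubes $Q(X(a),12r_X)$ disjoint ones, belonging to solutions $X_i$ and numbers $r_i$, whose fivefold enlargements cover all the others.

For $i\ne l$ the initial distance of $X_i$ and $X_l$ exceeds $12(r_i+r_l)$, so it is not heavy for $X_i$. By (5) their distance exceeds $6(r_i+r_l)$ for every $x$. The tubes $T(X_i,6r_i)$ are therefore disjoint. They lie over the cube $K^*$ of half-side $8R$ concentric with $K$. So the initial values in question have outer measure at most

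$$\sum_i(120r_i)^s\le12\cdot60^s\,\mu([a,b]\times K^*),$$

and (3) gives the required bound. The last assertion follows on applying this bound to intervals $[a,a+\delta]$ and letting $\delta\to0$.

> ⁶ A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988, §7.

**2. A uniqueness theorem in the large.** To remove the restriction on the length of the interval we add one of the following hypotheses. In both, $\lambda(x)$ is a non-negative integrable function, and the derivatives are taken with respect to $z$ in the sense of distributions.

(III) $v_j\cdot\nabla f_j\ge-\lambda(x)$ for every $j$.

(III′) $v_j\cdot\nabla f_j\le\lambda(x)$ for every $j$.

A monotone system (1) satisfies (III) if no index is damped, and (III′) if every index is damped. Two solutions are said to *meet* if they have the same value at some $x$.

**THEOREM 2.** *Under the hypotheses* (I), (II), (III), *for almost every $\zeta$ there is a solution with $X(a)=\zeta$ which meets no other solution. In particular it is the only solution issuing from $\zeta$. Under the hypotheses* (I), (II), (III′) *the same is true with $X(b)=\zeta$ in place of $X(a)=\zeta$.*

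Reversal of the direction of $x$ interchanges (III) and (III′), so the two statements are equivalent. We shall use the following theorem of Alberti.⁷ *If $f$ maps $\mathbb R^s$ into $\mathbb R^k$ and is locally of bounded variation, then the density of the matrix measure $Df$ with respect to its total variation has rank one almost everywhere with respect to the singular part of that variation.*

> ⁷ G. Alberti, *Rank one property for derivatives of functions with bounded variation*, Proc. Roy. Soc. Edinburgh Sect. A, vol. 123 (1993), pp. 239–274.

**3. Proof of Theorem 2.** A finite Borel measure $P$ on a compact set of solutions will be said to have *density at most $L$* if

$$P\{X: X(x)\in E\}\le L|E|$$

for every $x$ and every Borel set $E$.

**LEMMA 2.** *Under* (III), *for each cube $K$ there is a measure $P$ of density at most $L=\exp(k\int_a^b\lambda\,dx)$ for which $X(a)$ is distributed according to Lebesgue measure on $K$.*

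The divergence of $h^r$ is at least $-k\lambda$, so its flow has Jacobian at least $1/L$. Transfer Lebesgue measure on $K$ to the solutions of $z'=h^r$ by their initial values. These solutions, for all $r$, lie in one compact set of continuous curves. Hence the measures have a weak limit $P$ along a sequence $r\to0$, and $P$ is carried by solutions of (2). The density bound passes to the limit for open $E$, and therefore holds for Borel $E$. This proves the lemma.

In Lemmas 3 to 5 we assume only (I) and (II), and $P$ is any measure of density at most $L$. Say that $X$ *branches on* $[c,d]$ if there is a solution $Y$ with $Y(c)=X(c)$ which differs from $X$ somewhere on $[c,d]$. By compactness, the solutions which branch on a given interval form a countable union of closed sets.

If $X$ branches on $[a,b]$, let $\tau$ be the infimum of the numbers $d$ such that $X$ branches on $[a,d]$. Then $\tau<b$, and $\tau$ is a Borel function of $X$. All solutions issuing from $X(a)$ agree on $[a,\tau]$, so $X$ branches on $[c,d]$ whenever $c\le\tau<d$. Define a measure $\beta$ in $(x,z)$-space by

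$$\beta(E)=P\{X: X\text{ branches on }[a,b]\text{ and }(\tau,X(\tau))\in E\}.$$

Our object is to prove that $\beta=0$ under either (III) or (III′).

Let $I=[c,d]$ be a subinterval, let $U$ be bounded and relatively open in $[a,b]\times\mathbb R^s$, and let $U_I$ be the part of $U$ over $I$. Tubes will now be taken over $I$. For positive $\Lambda,H,r$, let $\mathfrak B$ be the class of solutions $X$ such that $T(X,Hr)\subset U$ and such that some solution $Y$ satisfies

$$Y(c)=X(c),\qquad\max_I\|Y-X\|\ge\Lambda r .$$

A given point $(x,z)$ lies in $T(X,H'r)$ only for a set of $X$ of measure at most $L(2H'r)^s$. So for every Radon measure $\gamma$, every $t>0$ and every $H'\le H$, Fubini's theorem gives

$$(6)\qquad P\{X\in\mathfrak B:\gamma(T(X,H'r))\ge t\}\le L(2H'r)^s\,\gamma(U_I)/t .$$

**LEMMA 3.** *Let $\gamma$ be a Radon measure absolutely continuous with respect to $\mu$, and let $\Lambda,H$ be fixed. If $P(\mathfrak B)\le\gamma(U_I)$ for all $U$, all $r$, and all sufficiently short $I$, then $\beta\le\gamma$.*

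As $r$ decreases to zero, the classes $\mathfrak B$ increase to the class of solutions which branch on $I$ and whose graphs over $I$ lie in $U$. This class therefore has measure at most $\gamma(U_I)$.

Let $E$ be a compact subset of $U$. All solutions have a common modulus of continuity. So we can divide $[a,b]$ into intervals $I$ so short that a graph which passes through $E$ over $I$ stays in $U$ over $I$. Sort the solutions counted by $\beta(E)$ according to the half-open interval containing $\tau$. Since $\gamma$ vanishes on each hyperplane $x=\text{const.}$, addition gives $\beta(E)\le\gamma(U)$. The lemma follows from the regularity of the two measures.

**LEMMA 4.** *Let $S$ be a Borel set of Lebesgue measure zero in $(x,z)$-space which carries the singular part of $\mu$. Then $\beta\le6^{s+1}L\mu$, and $\beta$ is carried by $S$.*

Let $\gamma_n$ be the positive part of $\mu-n\,dx\,dz$, and take $\Lambda=1$, $H=3$. If $X$ is in $\mathfrak B$, integrate (4) up to the first point of $I$ at which $\|Y-X\|=r$. This gives $\mu(T(X,3r))\ge r^s/3$.

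The tube has volume $(6r)^s|I|$. So if $n6^s|I|\le1/6$, we have $\gamma_n(T(X,3r))\ge r^s/6$. By (6) and Lemma 3, $\beta\le6^{s+1}L\gamma_n$. As $n\to\infty$, the measures $\gamma_n$ decrease on bounded sets to the restriction of $\mu$ to $S$. This proves the lemma.

It remains to consider $S$. Let $M_{j\rho}(x,z)$ be the density of $\partial f_j/\partial z_\rho$ with respect to $\mu$. For a matrix, $|M|$ will denote the sum of the absolute values of its elements; thus here $|M|=1$. Consider pairs of vectors $\alpha\in\mathbb R^k$, $\nu\in\mathbb R^s$ with $\sum|\alpha_j|=\sum|\nu_\rho|=1$, and put

$$\theta_j=\alpha_j\,(\nu\cdot v_j),\qquad\theta=\sum_j\theta_j .$$

For a positive integer $N$, let $\mathfrak A_N$ consist of those pairs which satisfy one of the conditions

(A) every $\theta_j\le0$;

(B) every $\theta_j\ge0$, and $\theta\ge1/N$.

**LEMMA 5.** *If $(\alpha,\nu)$ is in $\mathfrak A_N$ and $\Lambda\ge1$, then*

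$$\beta\le L\,\big(C_1\Lambda^{-1}+C_2\,|M-\alpha\otimes\nu|\big)\,\mu ,$$

*where $C_1$ depends only on $s,N$, and $C_2$ only on $s,N,\Lambda$.*

The idea is that a solution can separate from $X$ only by passing a large amount of $\mu$ through a narrow gap beside $X$. In case (A) the gap stays short. In case (B) it may grow long, but the gaps of well separated solutions cannot intersect.

Put

$$\gamma^j=\sum_\rho|M_{j\rho}-\alpha_j\nu_\rho|\,\mu,\qquad\gamma=\sum_j\gamma^j,\qquad D=16N\Lambda,\qquad H=3N(D+1).$$

By Lemma 3 it is enough to prove

$$(7)\qquad P(\mathfrak B)\le L\big(C_1\Lambda^{-1}\mu(U_I)+C_2\,\gamma(U_I)\big).$$

Dividing $z$ and the $f_j$ by $r$ multiplies $\mu$ and $\gamma$ by $r^{-s}$, and $L$ by $r^s$. We may therefore suppose $r=1$. We write $\bar f_j,\bar h$ for $f_j^1,h^1$, and often omit the argument $x$.

Define a vector $e$ by $e_\rho=\operatorname{sgn}\nu_\rho$ in case (A), and by $e=\theta^{-1}\sum\alpha_jv_j$ in case (B). Put $\Pi w=w-(\nu\cdot w)e$. Then

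$$\nu\cdot e=1,\qquad1\le\|e\|\le N,\qquad|\nu\cdot w|\le\|w\|,\qquad\|\Pi w\|\le2N\|w\| .$$

*The equations near a solution.* For $X$ in $\mathfrak B$ set

$$\varepsilon_j(x)=\gamma^j_x(Q(X(x),H)),\qquad\varepsilon=\sum_j\varepsilon_j ,$$

$$p(x,z)=\int\omega(z^*-z)\,d\mu_x(z^*),\qquad\phi(x,t)=\int_0^tp(x,X(x)+t^*e)\,dt^* .$$

Here $\gamma^j=\gamma^j_x\,dx$. The function $\phi$ is increasing in $t$. On $Q(X,H-1)$ the gradient of $\bar f_j$ differs from $\alpha_jp\,\nu$ by a vector whose components have absolute sum at most $\varepsilon_j$.

If $\|w\|\le D+1$, join $X$ to $X+w$ by two segments through the point $X+(\nu\cdot w)e$. This path lies in $Q(X,H-1)$ and has length at most $H$, and $\nu$ is orthogonal to its second segment. Hence

$$(8)\qquad|\bar f_j(X+w)-\bar f_j(X)-\alpha_j\phi(\nu\cdot w)|\le H\varepsilon_j .$$

By Lemma 1, it follows that any solution $Z$ satisfies

$$(9)\qquad\Big\|Z'-\bar h(X)-\sum_j\alpha_j\phi(t_j)v_j\Big\|\le H\varepsilon,\qquad|t_j-\nu\cdot(Z-X)|\le1,$$

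for suitable numbers $t_j$, at almost every $x$ at which $\|Z-X\|\le D$.

Suppose that $Z_1,Z_2$ are both within distance $D$ of $X$, and that $\nu\cdot(Z_2-Z_1)\ge2$. Then each $t_j$ for $Z_2$ is at least the corresponding $t_j$ for $Z_1$. Taking the scalar product of (9) with $\nu$, we obtain almost everywhere on the set of such $x$

$$(10)\qquad\nu\cdot(Z_2'-Z_1')\le2H\varepsilon\ \text{ in case (A)},\qquad\nu\cdot(Z_2'-Z_1')\ge-2H\varepsilon\ \text{ in case (B)}.$$

By (6), the members of $\mathfrak B$ which violate the condition

$$(11)\qquad H\int_I\varepsilon\,dx\le\tfrac14$$

have measure at most $4H(2H)^sL\gamma(U_I)$. These are accounted for in (7), and we discard them.

*The gap of a solution.* For each remaining $X$ choose a solution $Y$ as in the definition of $\mathfrak B$. Let $x^*$ be the first point of $I$ at which $\|Y-X\|=\Lambda$. Let $J(x)$ be the interval with end points $0$ and $\nu\cdot(Y-X)$, prolonged by one unit at each end. Define the *gap*

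$$G(X)=\{(x,z):c\le x\le x^*,\ \|z-X(x)-te\|\le1\text{ for some }t\text{ in }J(x)\}.$$

It is a compact subset of $T(X,H)$, and hence of $U_I$. Let $G_x$ be its section at $x$. Applying (9) to $Y$ and to $X$, we find for almost every $x$ in $[c,x^*]$

$$\|Y'-X'\|\le\int_{J(x)}p(x,X+te)\,dt+2H\varepsilon\le2\mu_x(G_x)+2H\varepsilon .$$

The second inequality holds because $\omega\le1$, and because a given $z$ lies in $Q(X+te,1)$ only for a set of $t$ of length at most $2$. Integration and (11) give $\Lambda\le2\mu(G(X))+\frac12$. Thus

$$(12)\qquad\mu(G(X))\ge\Lambda/4 .$$

*Case* (A). The function $\nu\cdot(Y-X)$ vanishes at $c$. By (10) and (11), applied to $X,Y$ in either order, its absolute value is at most $5/2$ on $[c,x^*]$. Since $\|e\|=1$, we have $G(X)\subset T(X,5)$. By (12) and (6), the solutions under consideration have measure at most $4\cdot10^sL\mu(U_I)/\Lambda$. This proves (7) in case (A).

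*Case* (B). Now $\Pi\sum\alpha_jv_j=0$, so that

$$\frac{\partial(\Pi h)}{\partial z_\rho}=\sum_j(M_{j\rho}-\alpha_j\nu_\rho)\,\Pi v_j\;\mu .$$

The total variations of these derivatives have sum at most $2N\gamma$. The usual estimate for translates of a function of bounded variation therefore gives

$$(13)\qquad\iint\|\Pi(h-\bar h)\|\,dz\,dx\le2N\gamma(U_I),$$

where the integral is over those $(x,z)$, $x\in I$, for which $\{x\}\times Q(z,1)\subset U$.

Each $f_j(x,\cdot)$ is continuous almost everywhere. Indeed, it is monotone on lines parallel to $\iota_j$, and on $Q(z,t)$ it lies between its values at $z\pm t\iota_j$. Since $P$ has bounded density, $P$-almost every $X$ satisfies $X'=h(x,X)$ almost everywhere. By (13) and the density bound, the members of $\mathfrak B$ which violate the condition

$$(14)\qquad\int_I\|\Pi(X'-\bar h(X))\|\,dx\le1$$

have measure at most $2NL\gamma(U_I)$. We discard these also.

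We assert that *if the gaps of two remaining solutions $X,\tilde X$ intersect, then $\|\tilde X(c)-X(c)\|\le12N$.*

Let $Y,\tilde Y$ be the solutions chosen with them, and let the gaps have a common point over $x_1$. On $[c,x_1]$ we have $\|Y-X\|\le\Lambda$ and $\|\tilde Y-\tilde X\|\le\Lambda$. Let $\Sigma(x)$ be the real interval with end points $\nu\cdot X$ and $\nu\cdot Y$, and define $\tilde\Sigma(x)$ similarly. The existence of the common point shows that, at $x=x_1$,

$$\operatorname{dist}(\Sigma,\tilde\Sigma)\le4,\qquad\|\Pi(\tilde X-X)\|\le4N .$$

In particular $\|\tilde X-X\|\le4N+N(2\Lambda+4)<D-\Lambda$ at $x_1$. Let $[x_0,x_1]$ be the largest interval of this form, within $[c,x_1]$, on which $\|\tilde X-X\|\le D-\Lambda$. On it all four solutions are within distance $D$ of $X$.

First, $\operatorname{dist}(\Sigma,\tilde\Sigma)\le5$ on $[x_0,x_1]$. For suppose the distance exceeds $5$ at some point, with $\tilde\Sigma$ to the right, say. Then $\nu\cdot(Z_2-Z_1)>5$ there for each of the four pairs with $Z_1\in\{X,Y\}$ and $Z_2\in\{\tilde X,\tilde Y\}$. By (10) and (11) each of these differences remains greater than $9/2$ up to $x_1$. This contradicts the bound $4$ at $x_1$. The same argument applies when $\tilde\Sigma$ is to the left.

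Second, we have

$$\Pi(\tilde X'-X')=\Pi(\tilde X'-\bar h(\tilde X))+\Pi(\bar h(\tilde X)-\bar h(X))-\Pi(X'-\bar h(X)).$$

By (8), the middle term on the right has norm at most $2NH\varepsilon$. By (11) and (14), the variation of $\Pi(\tilde X-X)$ on $[x_0,x_1]$ is therefore at most $2+N/2\le3N$. Thus $\|\Pi(\tilde X-X)\|\le7N$ on this interval.

The two estimates together give

$$\|\tilde X-X\|\le7N+N(2\Lambda+5)<D-\Lambda\qquad(x_0\le x\le x_1),$$

so that $x_0=c$. At $c$ the intervals $\Sigma,\tilde\Sigma$ reduce to points. Hence $|\nu\cdot(\tilde X-X)|\le5$ there, and $\|\tilde X(c)-X(c)\|\le7N+5N$, as asserted.

Now choose among the remaining solutions a maximal family whose values at $c$ are more than $12N$ apart. Their gaps are disjoint, so by (12) they number at most $4\mu(U_I)/\Lambda$. The value at $c$ of every remaining solution lies within $12N$ of one of these values. The remaining solutions therefore have measure at most $4(24N)^sL\mu(U_I)/\Lambda$. This proves (7), and the lemma.

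We can now complete the proof of Theorem 2. Suppose that (III) or (III′) holds. By Lemma 4, $\beta=g\mu$ with $g=0$ outside $S$. For almost every $x$ the section of $S$ has Lebesgue measure zero. By Alberti's theorem, applied to $(f_1,\dots,f_k)$ for each such $x$, we have $M=\alpha\otimes\nu$ at $\mu$-almost every point of $S$, with $\alpha,\nu$ normalized as above.

At such a point $\theta_j$ is the density of $v_j\cdot\nabla f_j$ with respect to $\mu$. On the null set $S$ the term $\lambda(x)\,dx\,dz$ contributes nothing. Hence all the $\theta_j$ are non-negative under (III), and all are non-positive under (III′), at $\mu$-almost every point of $S$. In either case $(\alpha,\nu)$ belongs to some $\mathfrak A_N$.

Apply Lemma 5 for all integers $N,\Lambda$ and for a countable dense set of pairs in each $\mathfrak A_N$. At $\mu$-almost every point of $S$ we may let these pairs approach the pair belonging to the point. This gives $g\le LC_1/\Lambda$ for every $\Lambda$, with $C_1$ independent of $\Lambda$. Therefore $\beta=0$.

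Finally assume (III), and take $P$ from Lemma 2. We have shown that $P$-almost no solution branches on $[a,b]$. Solutions may be joined at a common point, so $P$-almost no solution branches on any subinterval. Reverse the direction of $x$. The system then satisfies (III′), and $P$ still has bounded density. So $P$-almost no solution branches toward the left either. Thus $P$-almost every solution meets no other. The initial values of these solutions fill almost all of the arbitrary cube $K$, and the theorem is proved.

**4. Generalizations.** The bound in (I) need hold only on bounded sets. Suppose that for each $R$ the $|f_j|$ are dominated on $Q(0,R)$ by an integrable function $m_R(x)$, and truncate their values at $\pm m_R(x)$. This preserves (II). It also preserves (III), which says that for each $t>0$

$$f_j(x,z+tv_j)\ge f_j(x,z)-t\lambda(x)\qquad\text{for almost every }z .$$

Apply Theorem 2 to the truncated systems for $R=1,2,\dots$. For almost every $\zeta$, a solution issuing from $\zeta$ is then unique, and meets no other, on every closed interval on which it exists.

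We may next add to $h$ any field which is Lipschitzian in $z$ with an integrable constant $\ell(x)$, and integrable at $z=0$. Each component $g$ of such a field is the sum of $g+\ell\sum z_\rho$ and $-\ell\sum z_\rho$. These two terms satisfy (II) and (III), with $\lambda$ a multiple of $\ell$.

Lastly, (III) holds automatically for a term which is constant in the direction of its own $v_j$. Consider equations $y''=F(x,y)$ in which each component of $F$ is a finite sum of functions monotone in each $y_i$, subject to the measurability and local bounds above. As a system for $(y,y')$ they satisfy (II) and (III). So for almost every initial pair $(y,y')$ they have only one solution, as long as it exists.

## PART II. THE CLASSIFICATION OF THE SYSTEMS

**5. The criterion of uniqueness.** We return to the equations (1). The $h_\sigma$ are now measurable in $x$, continuous in $z$, and dominated by an integrable function of $x$.

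A *scheme* consists of a division of the indices $1,\dots,s$ into consecutive groups, together with a sign $\kappa_{\sigma\rho}=\pm1$ for each ordered pair of indices in the same group. A system *belongs to the scheme* if

(IV) each $h_\sigma$ is independent of the variables of all groups later than its own;

(V) $\kappa_{\sigma\rho}h_\sigma$ is increasing in $z_\rho$ whenever $\sigma$ and $\rho$ are in the same group.

The dependence on the variables of earlier groups is not restricted. The index $\sigma$ is *damped* if $\kappa_{\sigma\sigma}=-1$. A group is *coherent* if there are signs $\iota_\sigma=\pm1$ such that $\kappa_{\sigma\rho}=\iota_\sigma\iota_\rho$ for all $\sigma\ne\rho$ in the group. A reflection $z_\sigma\to-z_\sigma$ affects neither damping nor coherence. A coherent group is one whose signs off the diagonal can all be made positive by reflections.

**UNIQUENESS THEOREM.** *Let a scheme be given.*

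(a) *For every system belonging to the scheme, and almost every $\zeta$, the solution is unique on some interval $[a,a+\delta]$, with $\delta>0$ depending on the system and on $\zeta$.*

(b) *In order that every system belonging to the scheme have a unique solution on $[a,b]$ for almost every $\zeta$, it is necessary and sufficient that each group either contain no damped index, or be coherent and contain just one. If this condition fails, then for any given cube there is a system belonging to the scheme, with non-negative bounded right sides continuous in $(x,z)$, which has more than one solution from every point of the cube.*

(c) *In order that every system belonging to the scheme have a unique solution for every $\zeta$, it is necessary and sufficient that each group consist of a single damped index.*

We prove here part (a) and the two statements of sufficiency. By compactness, the initial values from which there is more than one solution on a given interval form a countable union of compact sets. So the exceptional sets in (a) and (b) are Borel sets.

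The first group is a system by itself. When its solution is unique on an interval, we may substitute that solution into the other equations. This leaves, on that interval, a system with one group fewer. By induction and Fubini's theorem it is therefore enough to treat a single group.

For a single group, (a) is contained in Theorem 1. The sufficiency in (c) is Graves's Theorem 2: the difference of two solutions cannot increase while it is positive. For a group with no damped index, the sufficiency in (b) is Theorem 2 of §2.

There remains a coherent group whose only damped index is $1$, say. Here we use a comparison of the kind introduced by Müller and Kamke.⁸ After reflections, all signs except $\kappa_{11}$ are positive. Let $X$ and $\tilde X$ be any solutions with

$$\tilde X(a)=X(a)+(t,\dots,t),\qquad t>0 .$$

Let $[a,c]$ be the largest interval on which $X_\sigma\le\tilde X_\sigma$ for all $\sigma\ne1$. At any of its points where $X_1>\tilde X_1$ we have $h_1(x,X)\le h_1(x,\tilde X)$. Hence $X_1-\tilde X_1$ cannot become positive there. It follows that $h_\sigma(x,X)\le h_\sigma(x,\tilde X)$ on $[a,c]$ for $\sigma\ne1$, so that $\tilde X_\sigma(c)-X_\sigma(c)\ge t$. Therefore $c=b$, and $X_\sigma\le\tilde X_\sigma$ everywhere for every $\sigma$.

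Fix $\zeta$, $\sigma$, and a rational $x$. For each real $t$, take the smallest interval containing the values $X_\sigma(x)$ of all solutions issuing from $\zeta+(t,\dots,t)$. By what we have just proved, these intervals do not overlap. So only countably many have positive length. The exceptional set thus meets each line parallel to $(1,\dots,1)$ in a countable set, and it has measure zero.

In the hypotheses of Graves's existence theorem, each group either has all its signs positive or consists of one damped index. The condition in (b) is therefore satisfied. Along a curve on which the $h_\sigma$ are dominated as above, his least solution is the only solution for almost every $\zeta$. The exceptional set may depend on the curve. The triangular form of the equations studied earlier by Manià⁹ is the form described in (c).

The sufficient conditions apply also when some $h_\sigma$ are known to be independent of some variables of their own group. We make no claim that they remain necessary under such additional information.

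> ⁸ See E. Kamke, Acta Math., vol. 58 (1932), pp. 57–85.
>
> ⁹ B. Manià, *Sui problemi di Lagrange e di Mayer*, Rend. Circ. Mat. Palermo, vol. 58 (1934), pp. 285–310.

**6. Proof of the necessity.** We work within one group, and put $h_\sigma=0$ for all indices not mentioned. The examples will be bounded. They can then be made non-negative by adding a suitable multiple of $x-a$ to each $z_\sigma$. We write $[t]_R$ for the number $t$ truncated at $\pm R$.

The examples are composed of *moves*. A move is an equation $z'=\chi(x)g(z)$ on a subinterval $I$. Here $\chi$ is continuous, lies between $0$ and $2/|I|$, vanishes at the ends of $I$, and has integral one. We call $\sup\|g\|$ the *size* of the move. Two kinds are needed.

A *shear* adds to $z_\sigma$ a bounded continuous function of the other variables, which is monotone in the prescribed directions. When we speak of adding a multiple of $z_\rho$ to $z_\sigma$, it is understood that $z_\rho$ is truncated outside the range in use.

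A *collapse* of a damped variable $z_\sigma$ is the move with

$$g_\sigma=-2\,\operatorname{sgn}z_\sigma\,\big(R\min(|z_\sigma|,R)\big)^{1/2} .$$

It has size $2R$, and it carries the whole interval $|z_\sigma|\le R$ to $0$.

We shall also use infinitely many moves accumulating at a point $c$. They are placed on intervals $I_n=[c+2^{-n}l,\ c+2^{1-n}l]$, $n=1,2,\dots$, with a fixed number of moves, of equal duration and of size $O(4^{-n})$, on each $I_n$. The right sides then tend uniformly to zero as $x\to c$, so they are continuous in $(x,z)$.

**LEMMA 6.** *If $1$ and $2$ are indices in the same group, then on any interval there is a system belonging to the scheme, involving only $z_1,z_2$, which has two solutions issuing from $z_1=z_2=0$.*

After a reflection we have $\kappa_{12}=1$. If $\kappa_{21}=1$, add $3z_2$ to $z_1$, and then $\frac34z_1$ to $z_2$. This carries $(1,1)$ to $(4,4)$. If $\kappa_{21}=-1$, add $-3z_1$ to $z_2$, and then $\frac32z_2$ to $z_1$. This carries $(1,1)$ to $(-2,-2)$, and a repetition carries it to $(4,4)$.

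In either case perform these shears on $I_n$, with their arguments truncated at $\pm4^{1-n}$. They carry $4^{-n}(1,1)$ to $4^{1-n}(1,1)$. The resulting arcs join to form a nonzero solution issuing from the origin at $x=c$. Since zero is also a solution, the lemma is proved.

The lemma gives the necessity in (c) when some group has two indices. For a single index which is not damped we use the equation $z'=\min(\max(z,0),1)^{1/2}$.

Suppose now that a group violates the condition in (b). It contains a damped index, say $1$. Reflect the other variables so that $\kappa_{\sigma1}=1$ for every $\sigma\ne1$ in the group. We may take the given cube to be $Q(0,R_0)$. In each case we begin by collapsing $z_1$, so that $z_1=0$ on all the solutions concerned.

*Case 1. Another index, say $2$, is damped.* Collapse $z_2$, and apply Lemma 6.

In the remaining cases the group is not coherent, so some sign off the diagonal is negative.

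*Case 2. Some $\kappa_{1\sigma}$, $\sigma\neq1$, is negative, say $\kappa_{12}=-1$.* Add $-z_2$ to $z_1$, and then $z_1$ to $z_2$. Now $z_2=0$. Collapse $z_1$ again, and apply Lemma 6.

If Case 2 does not occur, then $\kappa_{1\sigma}=\kappa_{\sigma1}=1$ for all $\sigma\ne1$. We may number the indices so that $\kappa_{23}=-1$.

*Case 3. $\kappa_{32}=1$.* Add $-z_3$ to $z_2$, then $z_2$ to $z_3$, and then $-z_3$ to $z_2$. These three shears carry $(z_2,z_3)$ to $(-z_3,z_2)$. Performed twice, they reverse the signs of both variables.

Starting from $z_1=0$, add $z_2$ to $z_1$, reverse the signs of $z_2$ and $z_3$, and add $z_1$ to $z_2$. Now $z_2=0$. Collapse $z_1$, and apply Lemma 6.

*Case 4. $\kappa_{32}=-1$.* Here we show that the plane $z_1=0$ admits shears which are not monotone at all.¹⁰ Put $R=4R_0$. Let $f$ be a function of one variable, with $|f|\le\eta$ and Lipschitz constant $\ell$. Perform these three moves:

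1. add $\eta[z_2]_R/R$ to $z_1$;
2. add $\big[f(z_2)+\ell(Rz_1/\eta-z_2)\big]_\eta$ to $z_3$;
3. collapse the interval $|z_1|\le\eta$.

The function in the second move increases with $z_1$ and decreases with $z_2$. So all three moves belong to the scheme, and each has size at most $2\eta$. For $|z_2|\le R$ their combined effect is

$$(0,z_2,z_3)\longrightarrow(0,z_2,z_3+f(z_2)).$$

The same can be done with the indices $2$ and $3$ interchanged.

Let $K$ be the square of half-side $R_0$ about the origin in the $(z_2,z_3)$-plane. Take two open discs $O_0,O_0'$ in $K$ with disjoint closures, and put $\eta_n=2R_0\,4^{-n}$. Each disc comes within distance $\eta_0$ of every point of $K$. We shall define homeomorphisms $\Theta_n$ of the plane such that

$$O_n=\Theta_n(O_{n-1}),\qquad O_n'=\Theta_n(O_{n-1}')$$

both come within distance $\eta_n$ of every point of $K$. The map $\Theta_n$ first adds $\eta_{n-1}\sin A_nz_3$ to $z_2$, and then adds $\eta_{n-1}\sin B_nz_2$ to $z_3$.

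To choose $A_n$ and $B_n$, let $q=(q_2,q_3)$ be in $K$, and take $p$ in $O_{n-1}$ with $\|p-q\|\le\eta_{n-1}$. If $A_n$ is large, there is a number $p_3^*$, as near $p_3$ as we please, such that

$$(p_2,p_3^*)\in O_{n-1},\qquad\eta_{n-1}\sin A_np_3^*=q_2-p_2 .$$

The first shear takes $O_{n-1}$ to an open set containing $(q_2,p_3^*)$. If $B_n$ is then taken large, this open set contains a point $(q_2^*,p_3^*)$, with $q_2^*$ as near $q_2$ as we please, such that $\eta_{n-1}\sin B_nq_2^*=q_3-p_3$. The second shear takes that point to $(q_2^*,\,q_3+p_3^*-p_3)$, which is within $\eta_n/2$ of $q$.

We impose these requirements for both sets, and for all $q$ in a finite $\eta_n/2$-net of $K$, choosing first $A_n$ and then $B_n$. This defines $\Theta_n$.

Since $\Theta_n$ displaces points by at most $\eta_{n-1}$, the maps $\Psi_n=\Theta_n\circ\dots\circ\Theta_1$ converge uniformly to a continuous map $\Psi$. By compactness, $\Psi$ maps the closure of $O_0$ onto a set containing $K$. It does the same for the closure of $O_0'$.

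On the interval $I_n$ perform the six moves which effect $\Theta_n^{-1}$ in the plane $z_1=0$. Their sizes are $O(4^{-n})$. For each $p$ in $K$, the resulting system has a solution which passes through $(0,\Psi_n(p))$ at the left end of $I_n$, for every $n$. Its coordinates $z_2,z_3$ never exceed $R_0+\sum_{n\ge0}\eta_n<R$ in absolute value, so the three-move construction applies throughout. This solution issues from $(0,\Psi(p))$ at $x=c$ and ends at $(0,p)$.

Each $q$ in $K$ is equal to $\Psi(p)$ and to $\Psi(p')$ for two different points $p,p'$, one in the closure of each disc. Hence two different solutions issue from $(0,q)$. Together with the initial collapse of $z_1$, this completes the proof of the uniqueness theorem.

We show finally that the first power of $\int m\,dx$ in Theorem 1 cannot be replaced by a higher one, even for the decreasing systems of Graves's footnote. Lavrentiev constructed a continuous function $g(x,t)$ such that $t'=g(x,t)$ has, from every initial point, more than one solution on every interval to the right.¹¹ For $0<\eta<1$ put $f(x,t)=\eta\,g(\eta x,[t]_2)$. Let $F(x,u,w)$ be the maximum of $f(x,\cdot)$ on $[w,u]$ if $w\le u$, and its minimum on $[u,w]$ if $u\le w$. Then $F$ is continuous, increases with $u$, and decreases with $w$.

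Take $s=2$. On $0\le x<1$ use the equations

$$z_1'=z_2'=-\operatorname{sgn}(z_1+z_2)\big(\eta\min(|z_1+z_2|,\eta)\big)^{1/2},$$

and on $1\le x\le2$ the equations

$$z_1'=F(x,-z_2,z_1),\qquad z_2'=-F(x,z_1,-z_2).$$

All the right sides decrease with both variables and are $O(\eta)$. The first pair carries the strip $|z_1+z_2|\le\eta$ onto the line $z_2=-z_1$. On this line the second pair reduces to $z_1'=f(x,z_1)$. So uniqueness fails throughout the part of the strip lying in $Q(0,1)$, whose area is at least $\eta$, while $\int m\,dx=O(\eta)$.

> ¹⁰ The device of writing an arbitrary function as the diagonal value of one which increases in one argument and decreases in the other is familiar from the theory of mixed monotone systems; see J.-L. Gouzé and K. P. Hadeler, Nonlinear World, vol. 1 (1994), pp. 23–34. For loss of uniqueness through motions on finer and finer scales accumulating at one instant, compare N. Depauw, C. R. Math. Acad. Sci. Paris, vol. 337 (2003), pp. 249–252.
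>
> ¹¹ M. Lavrentieff, Math. Z., vol. 23 (1925), pp. 197–209; see also P. Hartman, *Ordinary Differential Equations*, Wiley, 1964, Chapter II, §5.
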